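# Limits of Data-Dependent Reweighting for Clustering Random Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draw $N$ points from each of $m$ random $r$-dimensional subspaces of $\mathbb R^d$. Put $n=mN$, and suppose that $\kappa=(r-1)/(d-1)$ tends to a limit in $(0,1)$. We show that when $d=o((\log n/\log\log n)^2)$, the reweighted $\ell_1$ form of data-dependent sparse subspace clustering, with exponent $q=1/2$ and sufficiently small regularization, has the same threshold $N=n^{\kappa+o(1)}$ as plain $\ell_1$ minimization. Below this threshold a typical point never selects a correct neighbor, however long the algorithm runs. The main tool is a bound on the number of iterations for a dictionary of independent uniform columns, which is polylogarithmic in fixed dimension. For all $d=n^{o(1)}$ we also treat every rule that weights a column using only that column, the target and the earlier selections. With $n^\tau$ iterations, $0\le\tau<1$, the best threshold in this class is $n^{(1-\tau)\kappa+o(1)}$.

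## 1 INTRODUCTION

Sparse subspace clustering ($\ell_1$-SSC) writes each data point as a combination of the others with minimal $\ell_1$ norm (Elhamifar and Vidal, 2013). Xin et al. (2017) propose a data-dependent alternative, DD-SSC, and analyze its reweighted $\ell_1$ form. Their Theorem 1 says that reweighting preserves a correct solution, and that every identifiable arrangement of subspaces carries *some* configuration of points on which it finds one.

This paper determines how far that guarantee extends to *typical* configurations in the standard fully random model. Section 2 compares DD-SSC, run without a time limit, with $\ell_1$-SSC. Section 3 treats other weights and the running time. Sections 4–6 contain the proofs. Throughout, $C$ denotes an absolute constant whose value may change, $\|\cdot\|$ is the Euclidean or operator norm, and $\sigma$ is the uniform probability measure on the unit sphere of $\mathbb R^d$.

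## 2 COMPARISON WITH $\ell_1$-SSC ON RANDOM DATA

Let $2\le r<d<m$ and $N>r$. In the *fully random model* (Soltanolkotabi and Candès, 2012), $\mathcal S_1,\dots,\mathcal S_m$ are independent, uniformly random $r$-dimensional subspaces of $\mathbb R^d$. Each carries a *group* of $N$ independent uniform unit vectors. Set
$$n=mN,\qquad \kappa=\frac{r-1}{d-1}.$$

Fix a target $y=x_i$ in the first group, and let $X$ contain the other $n-1$ points. A column is *correct* if it belongs to the first group and *foreign* otherwise. A coefficient vector *selects* the columns in its support. It is *subspace optimal* if it selects only correct columns.

Reweighted $\ell_1$ minimization computes
$$z^{(t+1)}\in\arg\min_z\sum_j w^{(t)}_j|z_j|\quad\text{s.t. } Xz=y. \tag{1}$$
To break ties, sort the columns lexicographically and minimize $|z_1|$, then $|z_2|$, and so on. The columns selected by an iterate are then linearly independent. DD-SSC uses $w^{(0)}=\mathbf 1$ and
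$$w_j^{(t)}=\Big[x_j^\top\big(\alpha I+X\,\mathrm{diag}(z^{(t)})^2X^\top\big)^{-1}x_j\Big]^q. \tag{2}$$
Thus $z^{(1)}$ is the $\ell_1$-SSC solution. The exponent $q=1/2$ is the one arising from sparse Bayesian learning (Wipf and Nagarajan, 2010). If $\alpha=0$ and the matrix is singular, we use unit weights. Almost surely this can happen only after a correct column has been selected, so the convention does not affect the lower bounds.

Asymptotic statements refer to the regime
$$n\to\infty,\qquad d=n^{o(1)},\qquad \kappa\to\kappa_0\in(0,1),\qquad N=n^{\beta+o(1)},\quad \beta\in[0,1). \tag{3}$$

**Theorem 1** *Assume (3) and $d=o((\log n/\log\log n)^2)$, and run DD-SSC with $q=1/2$. There is $\alpha'=\alpha'(m,N,r,d)>0$ such that the following hold with probability tending to one.*

1. *If $\beta>\kappa_0$, then $z^{(1)}$ is already subspace optimal.*
2. *If $\beta<\kappa_0$, then for every $\alpha\in[0,\alpha']$ and every $t\ge1$, the iterate $z^{(t)}$ selects no correct column.*

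*For fixed $r$ and $d$, the two conditions can be replaced by $N\ge n^\kappa\log^2n$ and $N\le n^\kappa/(\log n)^{Cd}$.*

By symmetry, each conclusion holds for a $1-o(1)$ fraction of the points. In contrast, the sparsest representation is almost surely subspace optimal as soon as $N>r$ (Yang et al., 2016; see also Section 4). For $m$ random planes in $\mathbb R^3$, for example, $\ell_0$ minimization needs three points per plane. Both $\ell_1$-SSC and this form of DD-SSC need about $m$, up to logarithmic factors.

Earlier analyses of this model give sufficient conditions. Soltanolkotabi and Candès (2012) show that $\ell_1$-SSC succeeds at all points when $r/d$ is below a small multiple of $\log(N/r)/\log n$. Part 1 follows their dual certificate argument, with sharper estimates for a single point. Park et al. (2014) and You et al. (2016) prove related guarantees for greedy methods. Wang et al. (2015) ask how iterative reweighting performs in subspace clustering, and Wu et al. (2019) bound neighbor recovery rates for a two-step separable scheme. We know of no earlier sample lower bound for (1)–(2).

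## 3 OTHER WEIGHTS AND RUNNING TIME

### 3.1 The Best Possible Local Rule

Let $H_t$ record, for each $s\le t$, the set of pairs $(x_j,z_j^{(s)})$ with $z_j^{(s)}\neq0$. Call a reweighting rule *local* if
$$w_j^{(t)}=\varphi_t(x_j,y,H_t)$$
for positive measurable functions $\varphi_t$, which may depend on the model parameters. This class contains (2) for all $q$ and $\alpha$, including values that change between iterations. It also contains separable rules such as that of Candès et al. (2008). There is no restriction on the cost of computing $\varphi_t$.

**Theorem 2** *Local rules satisfy the following in the fully random model.*

1. *For any local rule and any $T\geq 1$, the probability that one of $z^{(1)},\dots,z^{(T)}$ selects a correct column is at most*
$$N\left(\frac{2dT}{n}\right)^{\kappa}.$$
2. *Assume (3) and $T=n^{\tau+o(1)}$ with $\tau\in[0,1)$. If $\beta<(1-\tau)\kappa_0$, this bound tends to zero. If $\beta>(1-\tau)\kappa_0$, some local rule makes $z^{(T)}$ subspace optimal with probability tending to one.*

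So a local rule can improve the exponent of $\ell_1$-SSC only by taking $n^{\Omega(1)}$ iterations.

### 3.2 The Number of DD-SSC Iterations

Theorem 2 leaves open that DD-SSC keeps moving until it meets a correct column. The next result excludes this in the range of Theorem 1.

**Theorem 3** *Let $n>d\ge2$, let $y$ be a fixed unit vector, and let $X$ have $n$ independent columns with law $\sigma$. Put $\Lambda=d\log n$. With probability at least $1-C/n$, the iteration (1)–(2) with $q=1/2$ and $\alpha=0$ reaches a fixed point within*
$$\Lambda^{\,C\min\{d,\ (\Lambda/\log\Lambda)^{1/3}\}}$$
*steps, from every starting solution of $Xz=y$ with $d$ nonzero entries.*

Monotonicity alone gives the bound $\binom nd$. The sparse Bayesian literature studies local minima (Wipf and Rao, 2004), descent properties (Wipf and Nagarajan, 2010), and stationary points of large random systems (Xiao and Slock, 2026). We know of no comparable bound there on the time to exact termination.

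Our results have three limits. Unlimited runs remain open for $q\ne1/2$, for fixed $\alpha>0$, and for larger $d$. Implementations with dense iterates, such as EM, are not local rules. Finally, the thresholds concern many subspaces, so they do not conflict with the gains that Xin et al. observe for two intersecting subspaces.

## 4 TECHNICAL DETAILS FOR THEOREM 2

Fix a local rule, the target $y$, and a horizon $T\le\infty$. For a finite dictionary $D$, let $U(D)$ be the set of unit vectors $x\notin D$ that are selected within $T$ iterations when the rule is run on $D\cup\{x\}$. By induction on $t$, deleting columns that are never selected changes no iterate.

**Lemma 1** *Suppose that every iterate on $D$ has $d$ nonzero entries, and let $D'$ be finite and disjoint from $D$. The run on $D\cup D'$ selects no point of $D'$ if and only if $D'\cap U(D)=\emptyset$. In that case it agrees with the run on $D$.*

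**Proof:** Necessity follows by deleting all but one point of $D'$. Conversely, suppose that $D'\cap U(D)=\emptyset$ and that the runs agree up to time $t$. They then use the same weight function. Add $\epsilon^j$ to the weight of the $j$-th column of $D\cup D'$ in lexicographic order. For small $\epsilon$, this makes the tie-broken solution the unique minimizer on every feasible subdictionary.

The next iterate $z$ on $D$ has $d$ nonzero entries, so exactly one vector $\nu$ satisfies $\nu^\top x_j=w_j\,\mathrm{sgn}(z_j)$ on its support. For each $x\in D'$, the vector $z$ stays optimal on $D\cup\{x\}$. Duality therefore gives $|\nu^\top x|\le w(x)$. Hence $\nu$ certifies $z$ on $D\cup D'$. ■

Let $\sigma_y$ be the law of a uniform unit vector in a uniformly random $r$-dimensional subspace containing $y$. This is the law of one point of a group given that another equals $y$. A *cap* about $y$ is a set $\{x:1-(y^\top x)^2\le s\}$.

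**Lemma 2** *Every measurable set $U$ satisfies $\sigma_y(U)\le\sigma(U)^\kappa$. Every cap $U$ about $y$ satisfies $\sigma_y(U)\ge\sigma(U)^\kappa/(2r)$.*

**Proof:** Put $a=(r-1)/2$ and $b=(d-1)/2$, and let $F_c$ be the distribution function of $\mathrm{Beta}(c,1/2)$. The variable $s=1-(y^\top x)^2$ has distribution function $F_a$ under $\sigma_y$ and $F_b$ under $\sigma$. By symmetry about the line through $y$, the density $d\sigma_y/d\sigma$ is proportional to $s^{a-b}$. This is decreasing, so caps maximize $\sigma_y(U)$ for given $\sigma(U)$.

A substitution in the beta integral gives
$$\frac{cF_c(s)}{F_c'(s)}=s\sqrt{1-s}\int_0^1\big(1-sv^{1/c}\big)^{-1/2}\,dv .$$
The right side increases with $c$ and is at most $s$. Integrating its reciprocal over $[s,1]$ yields
$$F_a(s)^{1/a}\le F_b(s)^{1/b}\le s.$$
This proves the first claim. For the second, $B(a,1/2)\le\pi$ gives $F_a(s)\ge s^a/(a\pi)\ge F_b(s)^\kappa/(2r)$. ■

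**Proof of Theorem 2:** We start with part 1. The exchangeability step is that of the sampling lemma of Gärtner and Welzl (2001), applied to whole groups.

Let $D$ consist of the foreign columns. They almost surely span $\mathbb R^d$, and $y$ is uniform and independent of them. Thus every iterate on $D$ has $d$ nonzero entries. Put
$$p=\min\{\sigma(U(D)),\,N^{-1/\kappa}\}.$$
By Lemmas 1 and 2, given $y$ and $D$, the probability of selecting a correct column is at most $\min\{1,N\sigma(U(D))^\kappa\}=Np^\kappa$.

To bound $\mathbb Ep$, draw a new independent group $D'$. Given $y$ and $D$, choose $U'\subseteq U(D)$ with $\sigma(U')=p$, and put $\xi=|D'\cap U'|$. Conditionally, $\mathbb E\xi=Np$. Lemma 2, applied about a point of $D'$, gives
$$\mathbb E\xi^2\le Np+N^2p^{1+\kappa}\le2Np.$$
By Cauchy–Schwarz, $\xi>0$ with conditional probability at least $Np/2$. On that event the run on $D\cup D'$ selects a point of $D'$.

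This run selects at most $dT$ columns, and its $m$ groups are exchangeable. Hence $N\,\mathbb Ep/2\le dT/m$. Jensen's inequality now gives $N\,\mathbb Ep^\kappa\le N(2dT/n)^\kappa$. This proves part 1 and the negative half of part 2.

*The positive half for $\tau=0$.* Use unit weights. Consider caps of arbitrary center in the sphere of $\mathcal S_1$, with size $s$ chosen so that $F_a(s)=Cr\log n/N$. They form a class of VC dimension $O(r)$. The $\epsilon$-net theorem (Blumer et al., 1989) says that $C\epsilon^{-1}(v\log(2/\epsilon)+\log n)$ independent samples hit every set of measure at least $\epsilon$ in a class of VC dimension $v$, with probability at least $1-1/n$. So we may assume that each such cap contains a correct column.

Let $\nu\in\mathcal S_1$ be an optimal dual vector for the $\ell_1$ problem restricted to the correct columns. The cap about $\nu/\|\nu\|$ contains one of them, so $\|\nu\|^2(1-s)\le1$. Every foreign column outside the corresponding cap in $\mathbb R^d$ therefore has $|\nu^\top x|<1$. If all foreign columns lie outside it, duality forces every $\ell_1$ minimizer to be subspace optimal. The foreign columns are independent of $\nu$, so by Lemma 2 the failure probability is at most
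$$\frac1n+nF_b(s)\le\frac1n+n\left(\frac{Cr^2\log n}{N}\right)^{1/\kappa}. \tag{4}$$
This tends to zero when $\beta>\kappa_0$.

*The positive half for $\tau>0$.* Choose $\gamma$ with $1-\tau<\gamma<\beta/\kappa_0$, and let $Q$ be the cap about $y$ with $\sigma(Q)=n^{-\gamma}$. The expected number of foreign columns in $Q$ is $o(T)$. The number of correct columns in $Q$ is binomial with mean $n^{\Omega(1)}$, by Lemma 2. With probability tending to one, $Q$ therefore contains at most $T/2$ foreign columns and at least $r$ correct ones.

Define a rule that gives weight $\epsilon$ to certain *cheap* columns and weight one to all others. If $y$ lies in the span of $r$ previously selected columns, the first such set is cheap. Otherwise the cheap columns are those in $Q$ that have not yet been selected.

Two facts hold almost surely.

- Any set of fewer than $d$ columns whose span contains $y$ includes $r$ correct columns. Indeed, given the foreign columns and at most $r-1$ correct ones, $y$ has a density on the sphere. Since any $r$ correct columns span $\mathcal S_1$, every iterate with fewer than $d$ nonzero entries is subspace optimal. The same is true of every sparsest representation.
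- If $X_I$ is an invertible $d\times d$ submatrix, $\nu=X_I^{-\top}\varsigma$ with $\varsigma\in\{\pm1\}^d$, and $j\notin I$, then $\nu^\top x_j\ne0$. If $I$ meets the group of $x_j$, then $\nu$ does not vanish on that group's subspace. Otherwise $x_j$ is uniform and independent of $\nu$.

There are finitely many solutions with independent support. We can therefore choose a deterministic $\epsilon>0$ so small that the following holds with probability $1-1/n$. In the first case of the rule, the iterate is supported on the $r$ cheap columns and is subspace optimal. In the second case, the iterate is subspace optimal or selects a cheap column. For otherwise its dual vector would have the form above and satisfy $|\nu^\top x_j|\le\epsilon$ at a cheap column.

After at most $T/2+r$ iterations, $r$ correct columns have been selected. All later iterates are subspace optimal, and $T/2+r<T$ for large $n$. ■

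## 5 TECHNICAL DETAILS FOR THEOREM 3

Take $q=1/2$ and $\alpha=0$. Represent a solution with $d$ nonzero entries and independent support by the matrix $A$ whose columns are the vectors $z_jx_j$. We call $A$ a *basis*, and ignore the order of its columns. Then $A\mathbf 1=y$, and the next weights are $\|A^{-1}x_j\|$. In the setting of Theorem 3, almost surely every $d$ columns give a basis and every iterate is one. Define
$$\Phi(A)=\log|\det A|,\qquad \rho(A,A')=\log\max\{\|A^{-1}A'\|,\|A'^{-1}A\|\}.$$
Up to constants, $\Phi$ is the sparse Bayesian cost at a basic solution (Wipf and Rao, 2004). The function $\rho$ satisfies the triangle inequality.

### 5.1 Four Lemmas

**Lemma 3** *Let $A'$ be the basis following $A$, and put $\delta=\Phi(A)-\Phi(A')$. Let $g\ge0$ be the decrease in the weighted cost (1) in this step. Then:*

1. *$\delta\ge g$, and every column $x$ of $X$ satisfies $|\mathbf 1^\top A^{-1}x|\le(1+\delta)\|A^{-1}x\|$.*
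2. *If $\delta\le1$, then $\rho(A,A')\le C\sqrt\delta$.*

**Proof:** Let $t_1,\dots,t_d$ be the column norms of $V=A^{-1}A'$. The weighted costs of $A$ and $A'$ are $d$ and $\sum t_k=d-g$. Put $\psi(t)=t-1-\log t\ge0$. Hadamard's inequality gives $\sum\log t_k\ge-\delta$, so
$$0\le\sum_k\psi(t_k)\le\delta-g.$$
For $v=\pm A^{-1}x/\|A^{-1}x\|$, the representation $y=Av+A(\mathbf 1-v)$ has cost at most $1+d-\mathbf 1^\top v$. Hence $\mathbf 1^\top v\le1+g$, which proves part 1.

If $\delta\le1$, then $(t_k-1)^2\le C\psi(t_k)$, and so $\sum t_k^2\le d+C\delta$. The eigenvalues $\lambda_k$ of $V^\top V$ therefore satisfy
$$\sum_k\psi(\lambda_k)=\sum_kt_k^2-d+2\delta\le C\delta.$$
This gives $|\log\lambda_k|\le C\sqrt\delta$. ■

**Lemma 4** *The following holds almost surely, both in the setting of Theorem 3 and in the fully random model. For every basis $A$, a basis that minimizes (1) with weights $\|A^{-1}x_j\|$ is the unique minimizer.*

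**Proof:** Otherwise its dual vector $\nu$ has a further tight constraint. The resulting $d+1$ columns contain a minimal dependent set, and some column $x$ of that set is not used by $A$. The other $d$ columns are independent, so together with $A$ and a choice of signs they determine $\nu$. Moreover $(\nu^\top x)^2=\|A^{-1}x\|^2$.

Given all other points and the subspaces, $x$ is uniform on the sphere of a space of dimension at least two. The quadratic equation is not an identity on this space, since it fails on $\nu^\perp$. It therefore has probability zero. There are finitely many choices of indices and signs. ■

By Lemmas 3 and 4, $\Phi$ strictly decreases until a fixed point is reached.

Given a basis $A$ and an affine hyperplane $\mathcal H$ not containing the origin, represent $x$ by the point where the line through $A^{-1}x$ meets $\mathcal H$. We call this a *chart*. The image $\mu$ of $\sigma$ has density proportional to $\|Av\|^{-d}$ at $v\in\mathcal H$. The next lemma does not depend on the conditioning of $A$, and it allows a negative coefficient.

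**Lemma 5** *Let $a,b$ be nonzero reals with $a+b=1$. If Borel sets $R,R',E\subseteq\mathcal H$ satisfy $aR+bR'\subseteq E$, then*
$$\mu(E)\ge\frac{\min\{\mu(R),\mu(R')\}}{|a|+|b|}.$$

**Proof:** We use the following case of the Borell–Brascamp–Lieb inequality (Borell, 1975; Brascamp and Lieb, 1976). Let $f,g,h\ge0$ be integrable on $\mathbb R^{d-1}$ and let $0<\lambda<1$. If
$$h((1-\lambda)u+\lambda u')\ge\big[(1-\lambda)f(u)^{-1/d}+\lambda g(u')^{-1/d}\big]^{-d}$$
whenever $f(u)g(u')>0$, then $\int h\ge\min\{\int f,\int g\}$.

Identify $\mathcal H$ affinely with $\mathbb R^{d-1}$. The density of $\mu$ is $\omega^{-d}$, where $\omega$ is the norm of an affine map. Thus $\omega(au+bu')\le|a|\omega(u)+|b|\omega(u')$. Put $s=|a|+|b|$ and $\lambda=|b|/s$. The hypothesis above then holds for
$$f(u)=(1_R\,\omega^{-d})(\mathrm{sgn}(a)u),\quad g(u)=(1_{R'}\,\omega^{-d})(\mathrm{sgn}(b)u),\quad h(u)=s^d(1_E\,\omega^{-d})(su).$$
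Their integrals are $\mu(R)$, $\mu(R')$ and $s\mu(E)$. ■

For a large absolute integer $J_0$, set
$$J=J_0+\min\big\{d,\lceil(32\Lambda/\log\Lambda)^{1/3}\rceil\big\},\qquad\eta=\Lambda^{-J}.$$
Since $\Lambda\ge d\ge2$, the choice of $J_0$ makes $d^3\eta$ smaller than any required absolute constant.

**Lemma 6** *In the setting of Theorem 3, with probability at least $1-1/n$, any two bases with $\rho(A,A')\le\eta$ differ in fewer than $J$ data columns.*

**Proof:** We may assume $J\le d$, so that $J^3\log\Lambda\ge32\Lambda$. Fix $A$ and $J$ other columns. The vectors $u_j=A^{-1}x_j/\|A^{-1}x_j\|$ are independent, with density $|\det A|\,\|Au\|^{-d}$ relative to $\sigma$. If these columns belong to a basis within $\eta$ of $A$, then $|u_j^\top u_k|\le3\eta$ for all $j\ne k$. Call this event $\mathcal E$.

Let $Y=[u_1,\dots,u_J]$, and let $O$ be an orthonormal basis of its span. On $\mathcal E$ we have $\det(Y^\top Y)^{-d/2}\le2$. By Hadamard's inequality, the joint density on $\mathcal E$ is at most
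$$|\det A|^J\det(Y^\top A^\top AY)^{-d/2}\le2\,|\det A|^J\det(O^\top A^\top AO)^{-d/2}.$$
Without the factor two, the right side has mean one for a uniformly random span, because it is the matrix angular central Gaussian density (Chikuse, 1990). Since $\mathcal E$ is rotation invariant, the span is uniform under $\sigma^{\otimes J}$ conditioned on $\mathcal E$. Therefore $\Pr(\mathcal E\mid A)\le2\sigma^{\otimes J}(\mathcal E)$.

On $\mathcal E$, the projection of $u_{k+1}$ onto the span of $u_1,\dots,u_k$ has norm at most $4\eta\sqrt k$. The projection of a uniform unit vector onto a fixed $k$-dimensional space has norm at most $t$ with probability at most $(edt^2/k)^{k/2}$ (Dasgupta and Gupta, 2003). Hence
$$\sigma^{\otimes J}(\mathcal E)\le\prod_{k=1}^{J-1}(16ed\eta^2)^{k/2}\le\eta^{J^2/8}\le e^{-4\Lambda}.$$
There are at most $n^{2d}=e^{2\Lambda}$ choices of indices. ■

### 5.2 Proof of Theorem 3

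**Step 1: a good event.** Each $d\times d$ determinant formed from $y$ and the columns is, up to sign, a product of distances from uniform vectors to proper subspaces. Each distance is below $t$ with probability at most $C\sqrt d\,t$. Take $t=(n+1)^{-d-3}$. With probability $1-C/n$, all these determinants then have absolute value in $[e^{-C\Lambda^2},1]$. By Cramer's rule, for every basis $A$ and every column $x$ not used by it,
$$|\Phi(A)|\le C\Lambda^3,\qquad\left|\frac{(A^{-1}x)_k}{(A^{-1}x)_l}\right|\ge e^{-C\Lambda^2}\quad\text{for all }k,l. \tag{5}$$

Steps 2 and 3 use a family of at most $Cn^dd\Lambda^2$ *test sets* in charts. Each is determined by $y$, by $d$ columns, and by discrete parameters. Given those $d$ columns, the number of other columns in the set is binomial. Put $L=\lceil C\Lambda\rceil$, and write $\#R$ for the number of columns in $R$. By the Chernoff and union bounds, with probability at least $1-1/n$ every test set satisfies
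$$\#R\le2n\mu(R)+L,\qquad\text{and}\qquad\#R=0\ \Rightarrow\ n\mu(R)\le L. \tag{6}$$
Assume (5), (6) and the conclusion of Lemma 6.

A *window* is a sequence of at least two consecutive, distinct iterates $A_0,A_1,\dots$ with $\rho(A_0,A_t)\le\eta$ for all $t$. On a window, $\Phi$ varies by at most $d\eta\le1$. We show that every window has length at most $\Lambda^{CJ}$.

**Step 2: all but one column of each iterate come from a small pool.** Use the chart of $A_0$ with $\mathcal H=\{v:\mathbf 1^\top v=1\}$. Put $\epsilon=5d\eta$ and
$$\Omega^\pm=\{v\in\mathcal H:\|v\|\le1\pm\epsilon\}.$$
For each coordinate $k$, choose $s_k,s_k'$ so that the two *tails*
$$\Omega^+\cap\{v_k\le s_k\},\qquad\Omega^+\cap\{v_k\ge s_k'\}$$
each have measure $2L/n$. If $\mu(\Omega^+)\le2L/n$, take all tails to be $\Omega^+$. For every basis, $\Omega^-$ and the $2d$ tails are test sets.

By Lemma 3, every column in this chart has norm at least $1/(1+d\eta)$. So $\#\Omega^-=0$, and $\mu(\Omega^-)\le L/n$. If $s_k'-s_k\ge4\sqrt\epsilon$, every midpoint of the two tails has squared norm at most $(1+\epsilon)^2-4\epsilon=(1-\epsilon)^2$. Lemma 5 would then give $\mu(\Omega^-)\ge2L/n$, a contradiction. The part of $\Omega^+$ outside the tails therefore has diameter at most $4\sqrt{d\epsilon}<1$.

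For an iterate in the window, put $V=A_0^{-1}A_t$. Since $V\mathbf 1=\mathbf 1$,
$$|\mathbf 1^\top Ve_k-1|=|\mathbf 1^\top(V^\top V-I)e_k|\le3\sqrt d\,\eta.$$
The singular values of $V$ lie in $[e^{-\eta},e^\eta]$. It follows that the $d$ columns of $A_t$ appear in $\Omega^+$, at mutual distances greater than one. So at least $d-1$ of them belong to the pool of data columns lying in the tails. By (6), this pool has size at most $10dL$.

Assign to each iterate one such set of $d-1$ columns, called its *facet*. By Lemma 6, a facet is obtained from the columns of $A_0$ by removing at most $J$ and adding at most $J$ from the pool. The number of possible facets is therefore at most
$$W=(d+1)^J(10dL+1)^J\le\Lambda^{CJ}.$$

**Step 3: repeated use of a facet forces growing progress.** Cut the window into blocks of $B=4LW$ consecutive iterates, discarding an incomplete last block. In each block some facet is assigned at least $4L$ times. Label the block with such a facet. The columns that complete it in these iterates are distinct, and we call them the block's *witnesses*.

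Fix a label $F$, and number its blocks $1,2,\dots$ in order of time. Let $\Delta_h$ be the decrease of $\Phi$ from the first to the last iterate of block $h$, and put $D_h=\Delta_2+\dots+\Delta_{h-1}$. We claim that for $h\ge2$,
$$\Delta_h\ge\frac{\max\{D_h,\ e^{-C\Lambda^2}\}}{CB}. \tag{7}$$

Let $A$ be the first iterate of block $h$ assigned $F$, with the columns of $F$ listed first. Use the chart in which $A^{-1}x$ is proportional to $(u,1)$, with $u\in\mathbb R^{d-1}$. If $A'$ is the basis on $F\cup\{x\}$, then
$$V=A^{-1}A'=\begin{pmatrix}\mathrm{diag}(\mathbf 1-u)&u\\0&1\end{pmatrix}.$$
Suppose that $A'$ is in the window. The last column of $V^\top V-I$ contains the entries $(1-u_k)u_k$, and $|1-u_k|\ge e^{-\rho(A,A')}$. Hence $\|u\|\le3\rho(A,A')\le1/2$. Since $\Phi(A')-\Phi(A)=\sum_k\log(1-u_k)$,
$$-\mathbf 1^\top u-\|u\|^2\ \le\ \Phi(A')-\Phi(A)\ \le\ -\mathbf 1^\top u-\|u\|^2/5. \tag{8}$$

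By Lemma 3 and Cauchy–Schwarz, any two iterates of block $h$ are within distance $C\sqrt{B\Delta_h}$. The step leaving $A$ lies in this block, so its decrease $\delta$ is at most $\Delta_h$. We can thus choose an integer power of two, $\theta\le C\sqrt{B\Delta_h}$, such that $\delta\le\theta^2$ and every witness of block $h$ has $\|u\|\le\theta$. Some witness is not a column of $A$, so (5) gives $\theta\ge e^{-C\Lambda^2}$. This proves the second bound in (7).

For the first bound, suppose that $D_h\ge50\theta^2$. Then $\theta\le1$. Define
$$\begin{aligned}
R&=\{u:\|u\|\le\theta,\ \mathbf 1^\top u\ge-\theta^2\},\\
R'&=\{u:-\mathbf 1^\top u\ge50\theta^2+\|u\|^2/5\},\\
E&=\{u:\mathbf 1^\top u>\theta^2+\|u\|^2\}.
\end{aligned}$$
These are the remaining test sets, taken over all bases, all choices of last column, and all powers of two $\theta\in[e^{-C\Lambda^2},1]$.

By (8), the witnesses of block $h$ lie in $R$, because their bases have $\Phi\le\Phi(A)$. The witnesses of block 1 lie in $R'$, because their bases have $\Phi\ge\Phi(A)+D_h$. So (6) gives $\mu(R),\mu(R')\ge1.5L/n$.

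By Lemma 3, every column in the chart satisfies
$$\mathbf 1^\top u\le(1+\delta)\sqrt{1+\|u\|^2}-1\le\theta^2+\|u\|^2.$$
Thus $\#E=0$ and $\mu(E)\le L/n$. However, for $u\in R$ and $u'\in R'$, the point $p=1.1u-0.1u'$ satisfies
$$\mathbf 1^\top p\ge3.9\,\theta^2+\|u'\|^2/50,\qquad\|p\|^2\le2.42\,\theta^2+\|u'\|^2/50,$$
so $p\in E$. Lemma 5 gives $\mu(E)\ge1.5L/(1.2n)>L/n$, a contradiction. Therefore $D_h<50\theta^2\le CB\Delta_h$, and (7) holds.

By (7), $D_3\ge e^{-C\Lambda^2}/(CB)$ and $D_{h+1}\ge(1+1/(CB))D_h$. Since $D_h\le1$, each label has at most $CB(\Lambda^2+\log B)$ blocks. There are at most $W$ labels. Every window therefore has length at most some integer $M\le\Lambda^{CJ}$.

**Step 4: counting steps.** Any $M+1$ consecutive distinct iterates fail to form a window. So one of the $M$ steps between them has $\rho>\eta/M$. By Lemma 3, this step decreases $\Phi$ by at least $\eta^2/(CM^2)$. By (5), the run reaches a fixed point within $C\Lambda^3M^3/\eta^2\le\Lambda^{CJ}$ steps, which is the stated bound. ■

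## 6 TECHNICAL DETAILS FOR THEOREM 1

**Proof:** Part 1, including its fixed-dimensional form, follows from (4).

For part 2, first take $\alpha=0$ and horizon $T=\infty$. We compare the fully random model with a *reference model* in which all $n$ points are independent and uniform, with the same division of indices into groups. By Theorem 3, with probability $1-C/n$ the reference run selects at most $K$ distinct columns, where $K$ is an integer with
$$\log K\le C\min\{d\log\Lambda,\ \Lambda^{1/3}(\log\Lambda)^{2/3}\}.$$
The assumption on $d$ gives $K=n^{o(1)}$. Put $p_*=4K\log n/n$.

For a set $I$ of column indices, let $G_I$ be the event that the run on $X_I$ alone is feasible, has only bases as iterates, selects every column of $X_I$, and has $\sigma(U(X_I))\le p_*$. This event depends only on $y$ and $X_I$. Let $E_I$ be the event that $G_I$ holds and no other column lies in $U(X_I)$. By Lemma 1, on $E_I$ the full run selects exactly the columns in $I$. The events $E_I$ are therefore disjoint.

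Call $I$ *admissible* if $|I|\le K$ and $I\cup\{i\}$ meets each group at most once. An admissible set contains no correct column.

In the reference model, the selected set $I$ is uniform given its size. So the probability that it has size at most $K$ but is not admissible is at most $K^2/m$. By Lemma 1 and a union bound over $I$, the probability that it has size at most $K$ and $\sigma(U(X_I))>p_*$ is at most
$$n^K(1-p_*)^{n-1-K}\le n^{-K}$$
for large $n$. Consequently,
$$\sum_{I\text{ admissible}}\Pr\nolimits_{\rm ref}(E_I)\ge1-\frac Cn-\frac{K^2}m.$$

For admissible $I$, the pair $(y,X_I)$ has the same law in both models. Condition on a value in $G_I$, and write $U=U(X_I)$ and $p=\sigma(U)$. In the reference model, the other columns avoid $U$ with probability $(1-p)^{n-1-|I|}$.

In the fully random model the groups remain independent. A group disjoint from $I\cup\{i\}$ avoids $U$ with probability at least $(1-p)^N$, by Jensen's inequality over its subspace. In each of the at most $K+1$ other groups, the remaining points avoid $U$ with probability at least $1-Np_*^\kappa$, by Lemma 2. Hence
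$$\Pr(E_I)\ge\big(1-(K+1)Np_*^\kappa\big)\Pr\nolimits_{\rm ref}(E_I).$$
Summing over admissible $I$, the probability that a correct column is ever selected is at most
$$\frac Cn+\frac{K^2}m+(K+1)\,N\left(\frac{4K\log n}{n}\right)^{\kappa}. \tag{9}$$
Since $m=n^{1-\beta+o(1)}$, this tends to zero when $\beta<\kappa_0$. For fixed $d$ we have $K=(\log n)^{O(d)}$, so (9) also tends to zero when $N\le n^\kappa/(\log n)^{Cd}$.

Finally, suppose that the run with $\alpha=0$ selects only foreign columns. Almost surely its iterates are bases, and by Lemma 4 each iterate after the first is the unique minimizer of its program. A unique minimizer is unchanged by small perturbations of the weights. The run visits finitely many bases, and at each of them (2) is continuous at $\alpha=0$. The entire run is therefore the same for all $\alpha$ below some positive random number. Choose a deterministic $\alpha'$ that lies below this number except with probability $1/n$.

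In outline, a correct column can enter only through the region that the iterations have tested. DD-SSC stops after $n^{o(1)}$ steps, so this region has uniform measure at most $n^{-1+o(1)}$. By Lemma 2, a correct column falls in it with probability at most $n^{-\kappa+o(1)}$, whatever shape the weights give it. ■
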